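# Stability under Utility-Induced Ranking: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

When search results are diversified and publishers compete for rankings, the corpus may have no stable state. Reinman, Madmon, Tennenholtz and Kurland showed that utility-induced ranking restores stability: a greedy recursion yields a Nash equilibrium, which is unique if the maximizers in the recursion are unique. We give a short proof of this theorem that uses one inequality, for one publisher, and one induction. The proof also gives more. The equilibria are exactly the solutions of the recursion, whether or not its maximizers are unique.

## 1 Introduction

Publishers who care about their position in search results adapt their documents to the ranker. Work on *competitive search* [5] models this behavior as a game whose strategies are documents. A corpus is stable if it is a Nash equilibrium of the game.

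Reinman et al. [7] studied rankers that diversify their results, and found that two standard methods can induce games with no equilibrium. Their remedy is *utility-induced ranking* (UIR), which gives each successive position to the document that is most useful to the user there. Their main theorem [7, Theorem 2] concerns the profile in which each publisher, in index order, chooses a document of maximal score given the earlier choices. It states that this profile is an equilibrium, and that there is no other if each maximizer is unique.

We present a simpler proof. The best responses of the publisher who wins all ties turn out not to depend on her rivals. Once she plays one, the rivals face a smaller game of the same kind. This identifies the whole set of equilibria, so uniqueness needs no argument of its own.

**Paper organization.** Section 2 discusses earlier work, and Sections 3 and 4 set up the ranker and the game. Section 5 contains the theorem and its proof, and Section 6 concludes. Appendix A gives an independent short proof of the other theorem of [7], which concerns the xQuAD ranker.

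## 2 Related Work

Greedy profiles have been linked to equilibria in other classes of games. Fotakis et al. [2] studied congestion games in which players enter one by one and best respond to those already present. Kuniavsky and Smorodinsky [4] characterized when the resulting profiles coincide with the equilibria. One direction of their proof is an induction that removes the worst-off player. Immorlica et al. [3] related equilibria of selfish scheduling to the outputs of greedy algorithms. These results concern players who share resources, and we do not use them. Solving a game by successive elimination of dominated strategies is classical; see, e.g., Moulin [6].

In competitive search, Dekel et al. [1] recently studied stability for generative systems, using potential games. Their model does not involve diversified rankings.

Closest to our work is that of Reinman et al. [7], whose proof is the only earlier one we know of. It has four stages:

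1. An induction shows that each publisher's rank equals her index.
2. A chain of equalities computes her utility.
3. A second chain bounds her utility after a deviation, using the new ranking and an auxiliary ranking with two positions exchanged.
4. A separate argument by contradiction revisits both chains to obtain uniqueness.

Our proof inspects only the first round of the ranker. It never tracks where a deviator lands, and it has no uniqueness stage.

Several of its ingredients come from [7]. The authors interpret their construction informally as iterated elimination of dominated strategies, and our induction makes that reading into the proof. They also use the first publisher's advantage in ties for the xMMR ranker [7, Lemma 3], and the deviation of copying a rival in their non-existence examples. What we add is the reduction to a class of games that is closed under removing the first publisher, and the resulting exact characterization.

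## 3 Diversity-Based Ranking Model

We use the model of [7].

**Documents and aspects.** Let $N=\{1,\dots,n\}$ and $\mathbb X=[0,1]^k$. Document $i\in N$ is a point $x_i\in\mathbb X$. A query aspect $a$ is represented by a point $x_a\in\mathbb X$, and $\mathbb E$ denotes expectation over a fixed aspect distribution. The similarity of a document $z$ to $a$ is

$$s^a(z)=1-\tfrac1k\lVert z-x_a\rVert^2\in[0,1].$$

For a list $L$ of documents, $s^a(L)$ is the list of their similarities. The symbol $\Vert$ denotes concatenation.

**Ranking functions.** A score function $f(z,L)$ defines a ranking in $n$ rounds. Initially $L=\varnothing$. In each round, the unranked document $x_i$ with the largest score $f(x_i,L)$ is appended to $L$. Ties go to the smallest index. We write $r_i$ for the position of document $i$, and $S^a_r$ for the similarities of the final list.

**User utility functions.** A user utility is a measurable function $v:N\times[0,1]^n\to[0,1]$. The value $v(j,S^a_r)$ is what a user interested in $a$ gains from position $j$. The two examples in [7] are

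$$v^{\mathrm{coverage}}(j,S)=S_j\prod_{j'<j}(1-S_{j'}),\qquad v^{\mathrm{novelty}}(j,S)=S_j\min_{j'<j}(S_j-S_{j'})^2,$$

where empty products and minima equal $1$.

**Definition 1 (Monotone user utility).** The function $v$ is *monotone* if, in every ordering of any $n$ documents, exchanging a document with one above it does not decrease the utility gained from the promoted document.

This includes utilities for which the exchange always gives a strict increase.

## 4 Diversity-Based Ranking in Competitive Search

In the *publisher game*, each publisher $i\in N$ chooses a document $x_i\in\mathbb X$. The documents are ranked, and she receives

$$u_i(x)=\mathbb E\big[v(r_i,S^a_r)\big].$$

**Definition 2 (Nash equilibrium).** A document is a *best response* of publisher $i$ to the other documents $x_{-i}$ if it maximizes $u_i(\cdot,x_{-i})$ over $\mathbb X$. A profile $x$ is a *Nash equilibrium* if every $x_i$ is a best response to $x_{-i}$.

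## 5 Utility-Induced Ranking

**Definition 3 (Utility-induced ranking [7]).** Let $v$ be monotone, and suppose that $v(j,S)$ depends only on the first $j$ entries of $S$, so that later entries may be omitted. The *UIR game* of $v$ is the publisher game with user utility $v$ and score

$$f(z,L)=\mathbb E\big[v\big(|L|+1,\ s^a(L\,\Vert\, z)\big)\big].$$

**Theorem 1.** *In a UIR game, a profile $x$ is a Nash equilibrium if and only if*

$$x_i\in\operatorname*{arg\,max}_{z\in\mathbb X} f\big(z,(x_1,\dots,x_{i-1})\big)\qquad\text{for every } i\in N. \tag{1}$$

*In particular, the recursion (1) produces an equilibrium, and if each of its maximizers is unique, the game has exactly one equilibrium.*

The last sentence is Theorem 2 of [7]. As there, it presupposes that the maxima in (1) are attained; we return to this after the proof. It is immediate from the equivalence, which needs no such assumption.

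*Proof.* The game has two properties.

**(A)** *A publisher's utility is her score in the round in which she is selected.* This is the definition of $f$.

**(B)** *Scores never rise from one round to the next:* $f(z,L\,\Vert\, w)\le f(z,L)$. This is monotonicity, applied to the exchange of $w$ and $z$ in an ordering that begins with $L\,\Vert\, w\,\Vert\, z$.

We prove the equivalence for all games ranked by a score $f$ that satisfy (A) and (B), by induction on $n$. The case $n=0$ is vacuous.

Let $F(z)=f(z,\varnothing)$. By (A) and (B), and because publisher 1 wins ties,

$$u_1(z,x_{-1})\le F(z),\quad\text{with equality if } F(z)\ge F(x_i)\text{ for all } i>1. \tag{2}$$

Hence *$x_1$ is a best response if and only if it maximizes $F$.* Indeed, a maximizer earns $\max F$, and no document earns more. If instead $F(z)>F(x_1)$ for some $z$, then publisher 1 can play whichever of $z,x_2,\dots,x_n$ has the largest value of $F$, and earn at least $F(z)>F(x_1)\ge u_1(x)$.

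Both sides of the equivalence therefore require $x_1$ to maximize $F$, so assume that it does. Then publisher 1 is ranked first whatever the others play. Thus publishers $2,\dots,n$ face exactly the game with score $f'(z,L)=f(z,x_1\Vert L)$, which inherits (A) and (B). By induction, they all play best responses if and only if (1) holds for $i=2,\dots,n$. ∎

**Attainment of the maxima.** If $v$ is continuous in $S$, then $f(\cdot,L)$ is continuous by dominated convergence. Since $\mathbb X$ is compact, every maximum in (1) is attained and an equilibrium exists. This covers both $v^{\mathrm{coverage}}$ and $v^{\mathrm{novelty}}$.

For general $v$, the proof in [7] selects the maximizers without comment. Theorem 1 shows that this tacit assumption is necessary: if (1) has no solution, the game has no equilibrium. That situation can occur.

**Example 1.** Let $k=1$, with a single aspect at $0$. Put $g(t)=t$ for $t<1$ and $g(1)=0$, and let

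$$v(j,S)=\frac{1+g(S_j)}{2j}.$$

This utility satisfies Definition 3, even with strict monotonicity. Here $f(z,\varnothing)=1-z^2/2$ for $z>0$, whereas $f(0,\varnothing)=1/2$. The first maximum in (1) is not attained, so there is no equilibrium.

## 6 Conclusions and Future Work

We derived the stability of utility-induced ranking from two facts: publishers are paid their scores, and scores do not rise as the list grows. Under these conditions the equilibria are exactly the greedy profiles. The induction uses nothing about the embedding space, the similarity function or the aspect distribution.

It does use a fixed order for breaking ties, and a common strategy space in which a publisher can copy a rival. Describing the equilibria without these features is a natural next step.

## References

[1] S. Dekel, O. Madmon, M. Tennenholtz, and O. Kurland. 2026. Learning Dynamics of Strategic Publishers in Generative AI Ecosystems. arXiv:2607.25514.

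[2] D. Fotakis, S. Kontogiannis, and P. Spirakis. 2005. Symmetry in Network Congestion Games: Pure Equilibria and Anarchy Cost. In *Proceedings of WAOA*, LNCS 3879, 161–175.

[3] N. Immorlica, L. Li, V. S. Mirrokni, and A. S. Schulz. 2005. Coordination Mechanisms for Selfish Scheduling. In *Proceedings of WINE*.

[4] S. Kuniavsky and R. Smorodinsky. 2011. Greediness and Equilibrium in Congestion Games. arXiv:1111.6156.

[5] O. Kurland and M. Tennenholtz. 2022. Competitive Search. In *Proceedings of SIGIR*.

[6] H. Moulin. 1979. Dominance Solvable Voting Schemes. *Econometrica* 47(6).

[7] I. Reinman, O. Madmon, M. Tennenholtz, and O. Kurland. 2026. Stability in Competitive Search with Results Diversification. In *Proceedings of ICTIR*. arXiv:2606.10053.

[8] R. L. T. Santos, J. Peng, C. Macdonald, and I. Ounis. 2010. Explicit Search Result Diversification through Sub-queries. In *Proceedings of ECIR*.

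## Appendix A: Stability under xQuAD

An *xQuAD game* has user utility $v^{\mathrm{coverage}}$ and, for some $\lambda\in(0,1)$, the score [7, 8]

$$f(z,L)=\lambda\,\mathbb E[s^a(z)]+(1-\lambda)\,\mathbb E\Big[s^a(z)\prod_{w\in L}\big(1-s^a(w)\big)\Big].$$

Let $\mu=\mathbb E[x_a]$ and $D=1-s^a(\mu)=\lVert x_a-\mu\rVert^2/k$. The aspect distribution is *symmetric* if $\mathbb E[x_a\mid D]=\mu$.

**Theorem 2** ([7, Theorem 1]). *In an xQuAD game with a symmetric aspect distribution, $\mu$ is a dominant strategy: $u_i(z,x_{-i})\le u_i(\mu,x_{-i})$ for all $i$, $x_{-i}$ and $z\ne\mu$. The inequality is strict unless $x_a=\mu$ almost surely.*

The exception is not stated in [7], but it is needed. If $x_a=\mu$ almost surely and publisher 1 plays $\mu$, every other publisher earns $0$ whatever she plays. The proof follows the outline in [7], with one identity in place of the supporting proposition and two lemmas.

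*Proof.* For an integer $m\ge0$, let $h_m(z)=\mathbb E[s^a(z)D^m]$, with $D^0=1$. Expanding the square gives

$$s^a(z)=s^a(\mu)-\tfrac1k\lVert z-\mu\rVert^2+\tfrac2k\langle z-\mu,\ x_a-\mu\rangle .$$

By symmetry $\mathbb E[(x_a-\mu)D^m]=0$, so

$$h_m(z)=h_m(\mu)-\tfrac1k\lVert z-\mu\rVert^2\,\mathbb E[D^m]. \tag{3}$$

When the ranked list consists of $m$ copies of $\mu$, the score is $\lambda h_0+(1-\lambda)h_m$. By (3), its only maximizer is $\mu$. Hence the publishers who play $\mu$ head the ranking, in index order.

Now let $m$ be the number of publishers $j<i$ with $x_j=\mu$. They take the first $m$ positions whatever $i$ plays, and $i$ comes next if she plays $\mu$. Any further document above her contributes a factor in $[0,1]$ to $v^{\mathrm{coverage}}$. Therefore

$$u_i(z,x_{-i})\le h_m(z)\le h_m(\mu)=u_i(\mu,x_{-i}).$$

By (3), the second inequality is strict for $z\neq\mu$ unless $D=0$ almost surely. ∎
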